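\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent$\circ$ {\it #1.}\hspace{1mm}}

\title{Worst-case accuracy of transient analysis\\
for spectrally positive L\'evy-driven queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper we ask how accurately the workload transform $\E_xe^{-\alpha\Q_t}$ of a
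L\'evy-driven queue can be computed from $n$ exact evaluations of the Laplace exponent $\phi$
or its inverse in the right half-plane. We consider deterministic methods, and the worst case
over all stable queues with spectrally positive input for which $\phi(\alpha)$ lies in a fixed,
sufficiently large compact subinterval of $(0,\infty)$. For initial workload $x>0$, replacing $t$ by
a Coxian epoch with $n$ phases gives at best an error of order $n^{-1/2}$. The optimal order is
$n^{-1}$ for evaluation points with imaginary part $O(n)$, and $n^{-3/2}$ for arbitrary points
fixed in advance. No method, however adaptive or nonlinear, improves on $n^{-2}$, and a method
with two rounds of evaluations attains this order up to a factor $\log^2n$. For $x=0$ the four
orders are exactly $n^{-1}$, $n^{-2}$, $n^{-5/2}$ and $n^{-3}$. The lower bounds already hold for
M/G/1 queues with bounded job sizes and load at most $1/2$.
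\end{abstract}

\section{Introduction}

This paper concerns the numerical evaluation of the transient workload in a stable queue whose
input $X=\{X_s\}_{s\ge0}$ is a spectrally positive L\'evy process. With initial workload $x\ge0$,
the workload at time $s$ is
\[\Q_s=X_s+\max\Big\{x,\,-\inf_{0\le\sigma\le s}X_\sigma\Big\}.\]
At an exponential epoch its Laplace transform is an explicit function of the Laplace exponent
$\phi$ and of the inverse $\psi$ of $\phi$. Starreveld, Bekker and Mandjes \cite{SBM} extended
this formula to sums of $n$ exponential variables and to Coxian epochs. As an application they
approximated $\E_xe^{-\alpha\Q_t}$, for a deterministic $t$, by giving the epoch mean $t$ and
nearly minimal variance.

Their approximation uses the input only through about $n$ values of $\phi$ and $\psi$, and the same
is true of numerical Laplace inversion. It is therefore natural to ask how much accuracy $n$ such
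values can deliver, if we may choose the evaluation points and combine the results in any way.

Our main contribution is an answer to this question for deterministic methods that use exact
values in the right half-plane. The error is the worst case over all stable inputs with
$1/K\le\phi(\alpha)\le K$, where $K$ is fixed and sufficiently large. Put $r=1$ if $x>0$ and $r=2$ if
$x=0$. We find four levels of accuracy:
\begin{itemize}
\item[$\circ$] $n^{-r/2}$ for Coxian epochs with $n$ phases, chosen independently of the input;
\item[$\circ$] $n^{-r}$ for points with imaginary part $O(n)$, which covers the
Gaver--Stehfest and Euler methods;
\item[$\circ$] $n^{-r-1/2}$ for arbitrary points that are fixed in advance;
\item[$\circ$] $n^{-r-1}$ for points that may depend on earlier values.
\end{itemize}
Each of these is a lower bound (Thm.~\ref{thm:lower}). Each is also attained
(Thm.~\ref{thm:upper}), except that for $x>0$ our adaptive method loses a factor $\log^2n$. For an
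initially empty queue, for instance, the error $n^{-1}$ of Coxian epochs can be improved to
$n^{-3}$ and no further.

A second contribution is the pair of methods behind the last two levels. Both rest on writing the
workload transform in terms of two \emph{positive} measures whose Fourier transforms are explicit
in $\phi$. The first method samples these at quadratically spaced frequencies, which spreads out the
aliasing error. The second first locates the mass of the measures, and then places the aliasing
error where there is little mass.

Earlier work deals with particular methods or with the design of random epochs. The Erlang law has the
least variance among phase-type laws of given order and mean \cite{AS}; its use for finite horizons,
combined with extrapolation, is studied in \cite{AAU}. Matrix-exponential epochs can be much more
concentrated. They are used for Laplace inversion in \cite{HHAT} and for one-sided L\'evy
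processes in \cite{BI}. Battagliola and Peralta \cite{BP1,BP2} obtained unit-mean epochs of order
$n$ with variance $O(n^{-2})$, and showed that $\pi^2/n^2$ is asymptotically optimal for real
rates. Such epochs correspond to our second level. Linear inversion formulas are described in
\cite{AW}, and error bounds for smooth functions and for special classes are given in \cite{DP,KM}.
We know of no earlier lower bounds for arbitrary methods in this queueing problem, and of no
earlier method whose error is $o(n^{-r})$ uniformly in the input.

Several ideas come from other fields. The worst-case framework, with its use of two
indistinguishable inputs, is that of information-based complexity \cite{TWW}, where it is known
that adaptivity can help on convex classes that are not symmetric \cite{Nov}. The gain of half an
order from freely chosen frequencies is known in $n$-term trigonometric approximation, where
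Maiorov \cite{Mai} obtained it using Gauss sums; see also \cite{DT}. Averaging over a dilation in
order to avoid aliasing is standard in sparse Fourier algorithms \cite{HIKP}.

The paper is organized as follows. Section~\ref{sec:pre} fixes the model and the notion of an
algorithm. Section~\ref{sec:main} explains the mechanisms and states the two theorems, and
Section~\ref{sec:num} relates them to existing numerical methods. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:concl} discusses what remains open.

\section{Model, Notation, and Preliminaries}\label{sec:pre}

In this section we recall the classical formulas for the transient workload
(Section~\ref{subs:work}) and define the errors that we study (Section~\ref{subs:alg}).
Throughout, $\alpha>0$, $t>0$ and $x\ge0$ are fixed, and
\[r:=1\quad\mbox{if }x>0,\qquad r:=2\quad\mbox{if }x=0.\]

\subsection{The transient workload}\label{subs:work}

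Let $\mathscr{S}_+$ be the class of L\'evy processes with no negative jumps and non-monotone paths,
and let $X\in\mathscr{S}_+$ have $\E X_1<0$. The Laplace exponent $\phi$, defined by
$\E e^{-\theta X_s}=e^{s\phi(\theta)}$, is analytic on $\C_+:=\{\Re\theta>0\}$ and is an increasing
bijection of $[0,\infty)$. Its inverse $\psi$ extends to an analytic map of $\C_+$ into itself with
$\phi(\psi(q))=q$; see \cite[Lemma~2]{BI}. We write
\[f(s)=f_X(s):=\E_xe^{-\alpha\Q_s},\qquad p:=\phi(\alpha)>0 .\]
The formula for an exponential epoch \cite[Thm.~2.1]{SBM}, continued analytically to $q\in\C_+$, reads
\begin{equation}\label{eq:LT}
\hat f(q):=\int_0^\infty e^{-qs}f(s)\,\dd s
=\frac1{q-p}\Big(e^{-\alpha x}-\frac{\alpha}{\psi(q)}e^{-x\psi(q)}\Big).
\end{equation}
The passage times $\tau_z:=\inf\{s:-X_s>z\}$ satisfy $\E e^{-q\tau_z}=e^{-z\psi(q)}$, as well as
Kendall's identity $s\,\Pb(\tau_z\in\dd s)\,\dd z=z\,\Pb(-X_s\in\dd z)\,\dd s$ on $(0,\infty)^2$; see
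\cite[Ch.~VII]{Ber}. Integrating over $z>x$ shows that $e^{-x\psi(q)}/\psi(q)$ is the Laplace
transform of
\begin{equation}\label{eq:u}
u(s):=\frac1s\,\E\big[-X_s;\,-X_s>x\big].
\end{equation}
As $f$ is continuous, inverting (\ref{eq:LT}) gives the following formula of Tak\'acs type (cf.\ \cite{Tak}):
\begin{equation}\label{eq:f}
f(s)=e^{ps}\Big(e^{-\alpha x}-\alpha\int_0^se^{-p\sigma}u(\sigma)\,\dd\sigma\Big)
=\alpha\int_s^\infty e^{-p(\sigma-s)}u(\sigma)\,\dd\sigma .
\end{equation}
The second equality holds because $\psi(p)=\alpha$.

\subsection{Algorithms and their errors}\label{subs:alg}

We consider the inputs
\[\mathscr{X}_K:=\{X\in\mathscr{S}_+:\ \E X_1<0,\ \ 1/K\le\phi(\alpha)\le K\}.\]
Every stable spectrally positive input belongs to $\mathscr{X}_K$ for large $K$. No smoothness of the
L\'evy measure is assumed.

\begin{definition}
A \emph{call} consists of one of the functions $\phi,\psi$ and a point of $\C_+$. It returns the
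exact value of that function at that point; if the same call has been made $k$ times before, it
returns the $k$-th derivative. An \emph{algorithm} makes calls one after another, each determined by
the earlier answers, and outputs an arbitrary function of the answers. It may depend on
$\alpha,x,t$ and $K$. Its \emph{error} is the supremum over $X\in\mathscr{X}_K$ of the distance between
the output and $f_X(t)$.
\end{definition}

Derivatives are included because they appear when some of the rates of the exponential epochs
coincide. For a fixed $D\ge0$ we define four quantities:
\begin{itemize}
\item[$\circ$] $e_n^{\rm cox}$ is the infimum of $\sup_{X\in\mathscr{X}_K}|\E f_X(T)-f_X(t)|$ over all
Coxian $T$ with at most $n$ phases. Such a $T$ is a mixture of the sums $T_1+\ldots+T_k$, $k\le n$, of
independent exponential variables, and $\E f_X(T)=\E_xe^{-\alpha\Q_T}$ when $T$ is independent of $X$.
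\item[$\circ$] $e_n^{\rm strip}$ is the infimum of the errors of the algorithms that make at most $n$
calls, all at points $z$ with $|\Im z|\le Dn$. The case $D=0$ is that of real points.
\item[$\circ$] $e_n^{\rm fix}$ is the infimum over the algorithms with a list of at most $n$ calls that
does not depend on $X$.
\item[$\circ$] $e_n^{\rm all}$ is the infimum over all algorithms that make at most $n$ calls.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line and depend only on
$\alpha,x,t,K,D$. The same applies to the thresholds implicit in `$n$ large' and `$h$ small'.

\section{Main Results}\label{sec:main}

We treat the lower and the upper bounds separately. In each case we first describe the formula on
which the result rests.

\subsection{Lower bounds}\label{subs:lower}

Put $v:=(x+2)/t$ and $K_0:=\max\{v\alpha,2/(v\alpha)\}$. Let $\mathscr{M}$ be the class of M/G/1 inputs
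with service speed $v$ whose L\'evy measure $\Pi$ is concentrated on $(1,3)$ and has total mass
$\lambda\in(0,v/6]$. Thus
\[\phi(\theta)=v\theta-\int(1-e^{-\theta y})\,\Pi(\dd y).\]
The load $\int y\,\Pi(\dd y)/v$ is at most $1/2$. Hence $v\alpha/2\le p\le v\alpha$, and
$\mathscr{M}\subset\mathscr{X}_K$ for $K\ge K_0$.

The speed is chosen so that the queue can be empty at a time $s\le t$ only if at most one job has
arrived. Indeed, $vs-x\le2$, so that (\ref{eq:u}) becomes
\begin{equation}\label{eq:onejump}
u(s)=e^{-\lambda s}\Big(v\,1_{\{vs>x\}}+\int(vs-y)1_{\{vs-y>x\}}\,\Pi(\dd y)\Big),\qquad 0<s\le t.
\end{equation}
Let $X,\tilde X\in\mathscr{M}$ have the same $\lambda$ and the same $p$, and mark the quantities that
belong to $\tilde X$ with a tilde. By (\ref{eq:f}),
\begin{equation}\label{eq:linear}
\tilde f(t)-f(t)=-\alpha e^{pt}\int\Gamma\,\dd(\tilde\Pi-\Pi),\qquad
\Gamma(y):=1_{\{y<2\}}\int_{(x+y)/v}^te^{-(\lambda+p)s}(vs-y)\,\dd s .
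\end{equation}
The difference is therefore exactly linear in $\tilde\Pi-\Pi$. A call only reveals an integral of
an exponential polynomial against $\Pi$, whereas the $r$-th derivative of $\Gamma$ jumps at $y=2$. We
exploit this by moving mass near $y=2$ in a way that no call detects.

\begin{theorem}\label{thm:lower}
Let $K\ge K_0$ and $D\ge0$. For all large $n$,
\[e_n^{\rm cox}\ge c\,n^{-r/2},\qquad e_n^{\rm strip}\ge c\,n^{-r},\qquad
e_n^{\rm fix}\ge c\,n^{-r-1/2},\qquad e_n^{\rm all}\ge c\,n^{-r-1}.\]
More precisely, for each epoch or algorithm concerned there are two inputs in $\mathscr{M}$, with the
same arrival rate and the same load, on at least one of which it errs by the stated amount or more.
\end{theorem}

\subsection{Upper bounds}\label{subs:upper}

For a finite measure $\mu$ on $\R$ we write $\hat\mu(\omega):=\int e^{\ii\omega z}\mu(\dd z)$. With
$\theta=\alpha/2+\ii\omega$, define
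\begin{equation}\label{eq:H}
w(\omega):=\frac{\alpha(1+x\theta)}{2\pi\,\theta^2(\alpha-\theta)},\qquad
H(z):=\int_\R w(\omega)e^{\ii\omega z}\,\dd\omega .
\end{equation}
These functions do not depend on the input, and $w$ decays like $|\omega|^{-r-1}$. The next lemma
combines (\ref{eq:f}) with the Wiener--Hopf factorization at rate $p$.

\begin{lemma}\label{lem:rep}
For every $X\in\mathscr{X}_K$ there are positive measures $\mu_1,\mu_2$ on $\R$ such that
\[f(t)=\int H\,\dd\mu_1-\int H\,\dd\mu_2,\qquad \int e^{\alpha|z|/2}\mu_i(\dd z)\le C\quad(i=1,2),\]
and, with $\theta=\alpha/2+\ii\omega$,
\[\hat\mu_1(\omega)=\frac{(\alpha-\theta)e^{-\theta x}}{p-\phi(\theta)}\,\frac{e^{t\phi(\theta)}}t,\qquad
\hat\mu_2(\omega)=\frac{(\alpha-\theta)e^{-\theta x}}{p-\phi(\theta)}
\int_t^\infty e^{s\phi(\theta)-p(s-t)}\,\frac{\dd s}{s^2}.\]
\end{lemma}

Once $p$ is known, one call to $\phi$ thus gives one value of each of $\hat\mu_1$ and $\hat\mu_2$. It
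remains to integrate a fixed function against a positive measure, given samples of the Fourier
transform of that measure. This leads to the last two bounds of the following theorem.

\begin{theorem}\label{thm:upper}
Let $K\ge1$ and $D\ge0$. For all large $n$,
\[e_n^{\rm cox}\le C\,n^{-r/2},\qquad e_n^{\rm strip}\le C\,n^{-r},\qquad
e_n^{\rm fix}\le C\,n^{-r-1/2},\qquad
e_n^{\rm all}\le\begin{cases}C\,n^{-2}\log^2n&\mbox{if }x>0,\\ C\,n^{-3}&\mbox{if }x=0.\end{cases}\]
The algorithms for the last two bounds call only $\phi$, at $\alpha$ and on the line
$\Re\theta=\alpha/2$. The last one makes its calls in two rounds.
\end{theorem}

The first two of these bounds are routine consequences of the existence of concentrated epochs. We
include them to show that the corresponding lower bounds are sharp.

\section{Consequences for Numerical Calculations}\label{sec:num}

Table~\ref{tab} combines the two theorems.

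\begin{table}[ht]
\caption{Order of the optimal worst-case error on $\mathscr{X}_K$, for $K\ge K_0$}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & $x>0$ & $x=0$\\ \hline
Coxian epoch with $n$ phases & $n^{-1/2}$ & $n^{-1}$\\ \hline
$n$ calls with $|\Im z|\le Dn$ & $n^{-1}$ & $n^{-2}$\\ \hline
$n$ calls fixed in advance & $n^{-3/2}$ & $n^{-5/2}$\\ \hline
$n$ arbitrary calls & between $n^{-2}$ and $n^{-2}\log^2n$ & $n^{-3}$\\ \hline
\end{tabular}
\end{center}
\end{table}

The first row is attained by the Erlang epoch. The choice $q_1=\ldots=q_n=n/t$, which \cite{SBM}
derives from a variance criterion, is therefore also of optimal order, among Coxian epochs, for the
workload transform itself.

The second row applies to every procedure built on $O(n)$ real rates, including any extrapolation of
Erlang approximations with that many phases in total, and the Gaver--Stehfest method. It also
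applies to inversion formulas whose nodes lie in $\C_+$ and have imaginary parts $k\omega$, $|k|\le n$,
with $\omega$ bounded. This includes the Euler method \cite{AW}, and the harmonic matrix-exponential
epochs of \cite{BP2,HHAT} as long as their node spacing stays bounded. No change of weights and no
nonlinear acceleration takes these methods beyond $n^{-r}$ in the worst case. The algorithms for the
last two rows avoid this barrier by using a sparse set of points with imaginary parts much larger
than $n$.

\section{Proofs}\label{sec:proofs}

For each theorem we first establish the auxiliary lemmas, and then treat the four errors in turn.

\subsection{Proof of Theorem \ref{thm:lower}}

For $X\in\mathscr{M}$ we have $|\phi'(\theta)-v|\le v/2$ when $\Re\theta\ge0$. On this half-plane, therefore,
$\frac v2|\theta-\theta'|\le|\phi(\theta)-\phi(\theta')|\le\frac{3v}2|\theta-\theta'|$. Since
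$\tilde\phi(\tilde\psi(q))=q=\phi(\psi(q))$, it follows that, for all $X,\tilde X\in\mathscr{M}$ and $q\in\C_+$,
\begin{equation}\label{eq:psi}
\frac{2|q|}{3v}\le|\psi(q)|\le\frac{2|q|}v,\qquad
|\tilde\psi(q)-\psi(q)|\le\frac2v\,\big|(\tilde\phi-\phi)(\psi(q))\big|.
\end{equation}

We now define the perturbations. Let $N\ge2$ be an integer and let $0<h\le1/(N+3)$. For a real sequence
$a=(a_j)_{|j|\le N}$ put
\[A(z):=\sum_ja_jz^j,\qquad \ell(a):=\sum_{j=0}^{r-1}a_j,\]
and define the signed measure $\nu_a$ by
\[\int g\,\dd\nu_a=\sum_ja_j\,(\Delta g)(2+jh),\qquad
(\Delta g)(y):=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}ig\big(y+(1-i)h\big).\]
It is carried by the grid $\{2+jh:-N-2\le j\le N+1\}\subset(1,3)$ and has total variation at most
$8\|a\|_1$. It annihilates affine functions, and it is non-zero if $a\ne0$. Hence, if $X\in\mathscr{M}$ and
\begin{equation}\label{eq:pert}
\tilde\Pi:=\Pi+\varepsilon\nu_a\ge0
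\end{equation}
for some $\varepsilon>0$, then $\tilde X\in\mathscr{M}$ has the same arrival rate and load as $X$. Moreover,
\begin{equation}\label{eq:phidiff}
\tilde\phi(\theta)-\phi(\theta)=\varepsilon\int e^{-\theta y}\nu_a(\dd y)
=\varepsilon\,e^{-(2+h)\theta}(1-e^{h\theta})^{r+1}A(e^{-h\theta}).
\end{equation}

\begin{lemma}\label{lem:gap}
Assume (\ref{eq:pert}), with $A(e^{-h\alpha})=0$, $\ell(a)\ge1/2$ and $\|a\|_1\le Ch^{-1/2}$. If $h$ is
small, then $|\tilde f(t)-f(t)|\ge c\,\varepsilon h^r$.
\end{lemma}

\begin{proof}
By (\ref{eq:phidiff}) we have $\tilde p=p$, so (\ref{eq:linear}) applies. Put $\kappa:=\lambda+p\le C$. For $y<2$,
\[\Gamma'(y)=-\frac xv\,e^{-\kappa(x+y)/v}-\int_{(x+y)/v}^te^{-\kappa s}\,\dd s .\]
Thus $\Gamma(2-)=0$ and $\Gamma'(2-)=-xe^{-\kappa t}/v$, and for $x=0$ we have $\Gamma''(2-)=e^{-\kappa t}/v$.
It follows that
\[\Gamma(y)=\gamma_r\,(2-y)_+^r+\Gamma_0(y),\qquad
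\gamma_1:=\frac{xe^{-\kappa t}}v,\quad\gamma_2:=\frac{e^{-\kappa t}}{2v},\]
where $\gamma_r\ge c$ and the $r$-th derivative of $\Gamma_0$ is $C$-Lipschitz on $[1,3]$. As $\Delta$ is a
difference of order $r+1$, this gives $|\int\Gamma_0\,\dd\nu_a|\le Ch^{r+1}\|a\|_1\le Ch^{r+1/2}$. For
$g(y)=(2-y)_+^r$, direct computation shows that $(\Delta g)(2+jh)$ equals $(-1)^{r-1}h^r$ if $0\le j\le r-1$,
and vanishes for all other $j$. Hence $|\int\Gamma\,\dd\nu_a|\ge\gamma_rh^r\ell(a)-Ch^{r+1/2}$.
\end{proof}

Consider $X\in\mathscr{M}$ and a list of at most $n$ calls. Let $\theta_k:=z$ if the $k$-th call is to $\phi$
at $z$, let $\theta_k:=\psi(z)$ if it is to $\psi$ at $z$, and let $\theta_0:=\alpha$. For $m\ge2n+2$, let
$\rho_1,\ldots,\rho_m$ consist of the numbers $e^{-h\theta_k}$ and their complex conjugates, with
repetitions, completed by ones. Define the real polynomial
\begin{equation}\label{eq:P}
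P(z):=\prod_{k=1}^m(z-\rho_k).
\end{equation}
We say that $P$ divides $A$ if it divides the polynomial $z^NA(z)$.

\begin{lemma}\label{lem:same}
If (\ref{eq:pert}) holds and $P$ divides $A$, then $A(e^{-h\alpha})=0$, and all calls in the list have the
same answers for $X$ and $\tilde X$.
\end{lemma}

\begin{proof}
If $\theta$ occurs $i$ times among the $\theta_k$, then $A$ has a zero of order at least $i$ at
$e^{-h\theta}$. By (\ref{eq:phidiff}), so has $\tilde\phi-\phi$ at $\theta$. This settles the first claim and the
calls to $\phi$. If $\psi$ is called $i$ times at $z$, then $\theta=\psi(z)$ occurs at least $i$ times, and
(\ref{eq:psi}) yields $\tilde\psi(q)-\psi(q)=O(|q-z|^i)$ as $q\to z$.
\end{proof}

In particular, if the list consists of the calls that an algorithm makes on $X$, then by induction
the algorithm makes the same calls on $\tilde X$ and gives the same output. On one of the two inputs it
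errs by at least $|\tilde f(t)-f(t)|/2$.

The next lemma supplies suitable sequences $a$. Part (a) uses an averaging over shifts that is
familiar from inequalities for exponential sums, see e.g.\ \cite{Erd}. The truncated reciprocal
in part (b) is the device used for Daubechies' filters \cite{Dau}.

\begin{lemma}\label{lem:seq}
There is an absolute integer $R\ge4$ such that the following holds for all large $m$, with $N=Rm$. Let $P$ be
any real polynomial of the form (\ref{eq:P}) with non-zero roots.
\begin{enumerate}
\item[(a)] There is a real sequence $(a_j)_{|j|\le N}$ such that $P$ divides $A$, $\ell(a)\ge1/2$ and
$\|a\|_2\le1$.
\item[(b)] If $\Re\rho_k\ge0$ for all $k$, then there is a real sequence $(a_j)_{|j|\le N}$ such that $P$
divides $A$, $\ell(a)\ge1/2$ and $|a_j|\le C/(1+j^2)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identify the real polynomials of degree less than $4m$ with the Euclidean space $\R^{4m}$ of their
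coefficients. The multiples of $P$ form a subspace of codimension $m$. Let $\mathsf{P}$ be the
orthogonal projection onto its orthogonal complement. The $2m$ polynomials
$g_i:=r^{-1/2}\sum_{j=0}^{r-1}z^{2i+j}$, $0\le i<2m$, are orthonormal, so
$\sum_i\|\mathsf{P}g_i\|_2^2\le{\rm tr}\,\mathsf{P}=m$. Choose $i$ with $\|\mathsf{P}g_i\|_2^2\le1/2$. Then
$g:=g_i-\mathsf{P}g_i$ is a multiple of $P$ with $\|g\|_2\le1$ and $\langle g,g_i\rangle\ge1/2$. Take
$A(z):=z^{-2i}g(z)$.

(b) Put $\kappa_k:=4\rho_k/(1+\rho_k)^2$. Since $|1+\rho_k|^2\ge1+|\rho_k|^2\ge2|\rho_k|$, we have
$|\kappa_k|\le2$. Let $P_*(s):=\prod_k(1-\kappa_ks)$, which is a real polynomial. The coefficients of
$1/P_*(s)=\sum_id_is^i$ satisfy $|d_i|\le2^i\binom{m+i-1}i\le2^m4^i$. Define
\[U(s):=P_*(s)\sum_{i<m}d_is^i .\]
On $[0,1]$ we have $|P_*|\le3^m$, and so $|U-1|\le2\cdot24^m$. On $[0,1/100]$ we have
\[|U-1|=\Big|P_*\sum_{i\ge m}d_is^i\Big|\le2\,(6/25)^m\le2\cdot4^{-m}.\]
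Let $W(s)$ be the probability that a binomial variable with parameters $(R-3)m$ and $s$ is at most
$(R-3)m/150$. This is a polynomial in $s$ of degree at most $(R-3)m$. By Hoeffding's inequality we
can fix $R$ so that $1-W\le96^{-m}$ on $[0,1/300]$ and $W\le96^{-m}$ on $[1/100,1]$. Then
$|U-1|\,W\le2\cdot4^{-m}$ on all of $[0,1]$.

Put $s(z):=(1+z)^2/(4z)$, so that $s(e^{\ii\zeta})=\cos^2(\zeta/2)$. Fix a smooth, even, $2\pi$-periodic
function $\chi\ge0$ that is not identically zero and vanishes where $\cos^2(\zeta/2)>1/300$. Its sequence
$\hat\chi$ of Fourier coefficients has
$\ell(\hat\chi)=\frac1{2\pi}\int_0^{2\pi}\chi(\zeta)(1+(r-1)\cos\zeta)\,\dd\zeta>0$, and we normalize $\chi$ so that
$\ell(\hat\chi)=1$. Define
\[A(z):=\chi_m(z)\,U(s(z))\,W(s(z)),\qquad\chi_m(z):=\sum_{|j|\le m}\hat\chi_jz^j .\]
This Laurent polynomial has real coefficients, and its exponents lie in $[-N,N]$. It is divisible by $P$, because
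$1-\kappa_ks(z)=-\kappa_k(z-\rho_k)(z-1/\rho_k)/(4z)$. For $z=e^{\ii\zeta}$,
\[|A-\chi|\le|\chi_m|\,|U-1|\,W+|\chi_m-\chi|\,W+\chi\,(1-W)\le Cm^{-2}.\]
Hence $|a_j-\hat\chi_j|\le Cm^{-2}$ for all $j$. As $|\hat\chi_j|\le C/(1+j^2)$ and $|j|\le Rm$, the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the first three cases we take $N=Rm$ and $h=1/(N+3)$, with $m$ of order $n$. Both parts of
Lemma~\ref{lem:seq} then give $\|a\|_1\le Ch^{-1/2}$. By Lemmas~\ref{lem:gap} and \ref{lem:same}, the error is
at least $c\,\varepsilon n^{-r}$ as soon as $P$ divides $A$ and (\ref{eq:pert}) holds. The cases differ in how
large $\varepsilon$ can be.

\step{Arbitrary calls}
Let $m=2n+2$, and let $\Pi$ be uniform on the $2N+4$ grid points, with total mass $v/6$. Run the algorithm on
this input, form $P$, and take $a$ from Lemma~\ref{lem:seq}(a). Every atom of $\nu_a$ has modulus at most $8$.
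Thus (\ref{eq:pert}) holds with $\varepsilon=v/(48(2N+4))$, and the error is at least $cn^{-r-1}$.

\step{Calls in a strip}
For $X\in\mathscr{M}$, the equation $\phi(\psi(q))=q$ gives $|\Im\psi(q)|\le(|\Im q|+\lambda)/v$. Hence
$|\Im\theta_k|\le Cn$ for all $k$. Let $m\ge2n+2$ be a constant multiple of $n$, so large that
$h|\Im\theta_k|\le\pi/2$ for every input in $\mathscr{M}$. Then $\Re\rho_k\ge0$ for all $k$. Let $\Pi$ give mass
$v/(24(1+j^2))$ to the grid point $2+jh$; the total mass is less than $v/6$. Run the algorithm on this input
and take $a$ from Lemma~\ref{lem:seq}(b). Then $|\nu_a(\{2+jh\})|\le C/(1+j^2)$. Thus (\ref{eq:pert}) holds with
$\varepsilon=c$, and the error is at least $cn^{-r}$.

\step{Calls fixed in advance}
Now $\Pi$ may be chosen as a function of $a$. Because of the calls to $\psi$, however, $P$ in turn depends on
$\Pi$, and we need a fixed point. Let $m=2n+2$ and $\varepsilon=v/(48\sqrt{2N+1})$, and consider the compact
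convex set
\[\mathcal{A}:=\{a\in\R^{2N+1}:\ \|a\|_2\le1,\ \ell(a)\ge1/2\}.\]
For $a\in\mathcal{A}$, the measure $\Pi_a:=\varepsilon|\nu_a|$ has mass in $(0,v/6]$, and so defines an input in
$\mathscr{M}$. Let $P_a$ be the polynomial (\ref{eq:P}) for this input and the fixed list of calls. By
(\ref{eq:psi}), its coefficients are continuous in $a$.

Let $\mathcal{T}(a)$ be the set of $a'\in\mathcal{A}$ whose Laurent polynomial is divisible by $P_a$. This set is
convex, and it is non-empty by Lemma~\ref{lem:seq}(a). The graph of $\mathcal{T}$ is closed, since the remainder
on division by a monic polynomial of degree $m$ is continuous in the coefficients of both polynomials.
By Kakutani's fixed point theorem, $a\in\mathcal{T}(a)$ for some $a\in\mathcal{A}$. For this $a$ and $\Pi=\Pi_a$,
condition (\ref{eq:pert}) holds and $P$ divides $A$. The error is therefore at least $cn^{-r-1/2}$.

\step{Coxian epochs}
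We first bound the density of $T$. Let $S=T_1+\ldots+T_k$, where $k\le n$ and $T_i$ has rate $q_i$. Let $g'\ge0$ be
a smooth function with compact support in $(0,\infty)$, and let $g(0)=0$. Integration by parts in each $T_i$ and
the Cauchy--Schwarz inequality give
\[\E[Sg'(S)]=\E\Big[g(S)\sum_{i=1}^k(q_iT_i-1)\Big]\le\sqrt n\int_0^\infty g'(s)\,\dd s .\]
So the density of $S$, and hence that of $T$, is at most $\sqrt n/s$ at almost every $s>0$.

Take $N=2$, a small $h$, and $A(z)=1-e^{2h\alpha}z^2$. Let $\varepsilon=v/(48(1+e^\alpha))$ and
$\Pi=\varepsilon|\nu_a|$, so that (\ref{eq:pert}) holds, and put $\delta:=\tilde f-f$. By Lemma~\ref{lem:gap},
$|\delta(t)|\ge ch^r$. For $s\le t/2$ we have $vs-x\le1$, so (\ref{eq:f}) and (\ref{eq:onejump}) show that
$\delta=0$ on $[0,t/2]$.

Next we bound $\delta$ in $L^2$. For $\Re\theta\ge0$, the $i$-th derivative of $y\mapsto e^{-\theta y}$ is bounded by
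$|\theta|^i$ on $(1,3)$. Hence $|\tilde\phi(\theta)-\phi(\theta)|\le C\min\{1,h|\theta|\}^{r+1}$, and by (\ref{eq:psi}),
$|\tilde\psi(q)-\psi(q)|\le C\min\{1,h|q|\}^{r+1}$. For $0<\Re q\le p/2$ we have $|q-p|\ge\max\{p/2,|q|\}$.
Thus (\ref{eq:LT}) and (\ref{eq:psi}) yield, both for $x>0$ and for $x=0$,
\[|\hat\delta(q)|\le\frac C{1+|q|}\cdot\frac{1+x|q|}{|q|^2}\,\min\{1,h|q|\}^{r+1}\le C\min\{h,1/|q|\}^{r+1}.\]
Apply Plancherel's theorem on the line $\Re q=\eta$ and let $\eta\downarrow0$. This gives
$\int_0^\infty\delta(s)^2\,\dd s\le Ch^{2r+1}$, whence
\[|\E\,\delta(T)|\le\Big(\frac{2\sqrt n}t\int_{t/2}^\infty\delta(s)^2\,\dd s\Big)^{1/2}\le C\,(h\sqrt n)^{1/2}\,h^r .\]
Choose $h$ so that $h\sqrt n$ is a sufficiently small constant. Then
$|\E\,\delta(T)-\delta(t)|\ge cn^{-r/2}$. Since $\E\,\delta(T)-\delta(t)$ is the difference between the signed errors of
$T$ on $\tilde X$ and on $X$, the proof is complete.
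\end{proof}

\begin{remark}{\em
The three lower bounds for algorithms also hold for the mean workload, which is the other quantity
approximated in \cite{SBM}. Indeed, Kendall's identity gives
$\E_x\Q_t=x+t\,\E X_1+\int_0^tu(s)\,\dd s$. For our pairs of inputs, the two means thus differ by
$\varepsilon\int\Gamma\,\dd\nu_a$ with $p$ replaced by $0$ in $\Gamma$, and the proof of Lemma~\ref{lem:gap} applies
unchanged.}
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Let $T$ be an independent exponential epoch with rate $p$, and let $M$ have the law of $\Q_T$ for $\Q_0=0$.
Formula (\ref{eq:LT}), with initial workload $0$, transform variable $\theta$ and $q=p$, gives
\[\E e^{-\theta M}=\frac{p}{p-\phi(\theta)}\cdot\frac{\alpha-\theta}\alpha,\qquad0\le\Re\theta<\alpha .\]
Let $\xi$ be exponential with rate $\alpha$, and take $X,M,\xi$ independent. Since
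$\E e^{-\theta X_T}=p/(p-\phi(\theta))$, the variable $-X_T$ has the law of $\xi-M$. Put $Y_s:=-X_s-M-x$ and
\[G(z):=\E[z+x+\xi;\ z+\xi>0]=\begin{cases}z+x+1/\alpha&\mbox{if }z\ge0,\\(x+1/\alpha)e^{\alpha z}&\mbox{if }z<0.\end{cases}\]
Then $\int e^{-\theta z}G(z)\,\dd z=\alpha(1+x\theta)/(\theta^2(\alpha-\theta))$ for $0<\Re\theta<\alpha$. By Fourier
inversion, $G(z)=e^{\alpha z/2}H(z)$. As $X$ has stationary independent increments,
\[I(s):=\alpha\int_s^\infty e^{-p(\sigma-s)}\,\sigma u(\sigma)\,\dd\sigma=\frac\alpha p\,\E\,G(Y_s)<\infty .\]
Inserting $1=\sigma(t^{-1}-\int_t^\sigma s^{-2}\,\dd s)$ in the last integral of (\ref{eq:f}), we obtain
\[f(t)=\frac{I(t)}t-\int_t^\infty e^{-p(s-t)}I(s)\,\frac{\dd s}{s^2}.\]
This is the asserted representation, with
\[\mu_1(\dd z):=\frac\alpha{pt}\,e^{\alpha z/2}\,\Pb(Y_t\in\dd z),\qquad
\mu_2(\dd z):=\frac\alpha p\,e^{\alpha z/2}\int_t^\infty e^{-p(s-t)}\,\Pb(Y_s\in\dd z)\,\frac{\dd s}{s^2}.\]
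The Fourier transforms follow from $\E e^{\theta Y_s}=e^{s\phi(\theta)-\theta x}\,\E e^{-\theta M}$. Finally,
$\E e^{\alpha Y_s}\le e^{ps}$, so that $\int e^{\alpha|z|/2}\mu_i(\dd z)\le\alpha(1+e^{pt})/(pt)\le C$.
\end{proof}

We split $H$ into frequency blocks. Let $\eta$ be a smooth function that equals $1$ on $[-1,1]$ and vanishes
outside $[-2,2]$. Put $w_0:=w\eta$ and $w_j(\omega):=w(\omega)(\eta(\omega/2^j)-\eta(\omega/2^{j-1}))$ for $j\ge1$.
The function $w$ is rational of degree $-r-1$ and has no real poles. Hence the functions
$b_j(\zeta):=2^{j(r+1)}w_j(2^j\zeta)$ are supported in $[-2,2]$, and their derivatives of each order are bounded
uniformly in $j$. We have $H=\sum_{j\ge0}H_j$, where
\begin{equation}\label{eq:Hj}
H_j(z):=\int w_j(\omega)e^{\ii\omega z}\,\dd\omega=2^{-jr}B_j(2^jz),\qquad
B_j(y):=\int b_j(\zeta)e^{\ii\zeta y}\,\dd\zeta,\qquad|B_j(y)|\le\frac C{(1+|y|)^6}.
\end{equation}

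The next lemma uses van der Corput's second derivative test \cite[Thm.~2.2]{GK} in the following form. If $g$ is a real
quadratic polynomial with $|g''|=\gamma>0$, then the sum of $e^{\ii g(k)}$ over at most $L$ consecutive integers
is bounded by an absolute constant times $L\gamma^{1/2}+\gamma^{-1/2}$.

\begin{lemma}\label{lem:chirp}
Let $\beta_j(\sigma):=2\sigma\,b_j(\sigma^2-3)1_{\{\sigma>0\}}$. For integers $m\ge1$, the sum
\[B_{j,m}(y):=\frac1m\sum_{k}\beta_j(k/m)\,e^{\ii y(k^2/m^2-3)}\]
has at most $3m$ non-zero terms and satisfies
\[|B_j(y)-B_{j,m}(y)|\le Cm^{-4}+C\,\frac{|y|^{1/2}}m\,1_{\{|y|>m\}},\qquad y\in\R .\]
\end{lemma}

\begin{proof}
The function $\beta_j$ is smooth and supported in $[1,\sqrt5]$, and
$B_j(y)=\int\beta_j(\sigma)e^{\ii y(\sigma^2-3)}\dd\sigma$. By Poisson summation,
\[B_{j,m}(y)-B_j(y)=\sum_{l\ne0}\int\beta_j(\sigma)\,e^{\ii(y(\sigma^2-3)-2\pi lm\sigma)}\,\dd\sigma .\]
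Suppose that $|y|\le m$. On the support of $\beta_j$, the first derivative of the quadratic phase has modulus at
least $(2\pi-2\sqrt5)|l|m\ge|l|m$, and the second has modulus at most $2m$. Four integrations by parts bound
the $l$-th term by $C(|l|m)^{-4}$.

If $|y|>m$, then $|B_j(y)|\le Cm^{-4}$ by (\ref{eq:Hj}). By the second derivative test, the partial sums of
$e^{\ii yk^2/m^2}$ over $m\le k\le\sqrt5\,m$ are at most $C(|y|^{1/2}+m|y|^{-1/2})\le C|y|^{1/2}$ in modulus. Summation by
parts gives $|B_{j,m}(y)|\le C|y|^{1/2}/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We start with the regularity of $f$ on $[t/2,2t]$. By (\ref{eq:f}), $f'=pf-\alpha u$ almost everywhere, and
$0\le u(s)\le e^{ps}/(\alpha s)$. So $f$ is $C$-Lipschitz on this interval.

If $x=0$, then $su(s)=\E(-X_s)_+$ is non-decreasing, because $-X$ is a submartingale. Also $u$ is non-increasing,
by Jensen's inequality and $\E[X_s\,|\,X_{s'}]=(s/s')X_{s'}$ for $s<s'$. Hence
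$0\le u(s)-u(s')\le u(s)(1-s/s')$, and $f'$ is $C$-Lipschitz on $[t/2,2t]$. In both cases, therefore,
$f^{(r-1)}$ is $C$-Lipschitz on $[t/2,2t]$, while $0\le f\le1$ everywhere.

\step{Coxian epochs}
By the above, $f(s)$ differs from its Taylor polynomial of degree $r-1$ at $t$ by at most $C|s-t|^r$, for all
$s\ge0$. For the Erlang epoch with $n$ phases and mean $t$, the error is thus at most
$C\,\E|T-t|^r\le Cn^{-r/2}$.

\medskip
For the other three bounds it suffices to give algorithms with $O(n)$ calls, for $n$ in a sequence whose
consecutive ratios are bounded.

\step{Calls in a strip}
We use real points only, and a kernel of Jackson's type. Let $n$ be odd, and let $V$ have a density on $(-1,1)$
proportional to $(\sin(n\arcsin y)/y)^4$, which is an even polynomial of degree $4n-4$. This polynomial is
at most $C\min\{n^4,y^{-4}\}$, and it is at least $cn^4$ for $|y|\le1/n$. So $\E V=0$ and $\E V^2\le Cn^{-2}$.

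Put $T:=t\log_2(2/(1+V))$. Taylor's formula for the bounded function $y\mapsto f(t\log_2(2/(1+y)))$ at $y=0$ gives
$|\E f(T)-f(t)|\le C\,\E|V|^r\le Cn^{-r}$. The density of $T$ is a linear combination of the functions $e^{-q_ks}$
with $q_k=(k\log2)/t$, $1\le k\le4n-3$. Hence $\E f(T)$ is a linear combination of the $\hat f(q_k)$. By
(\ref{eq:LT}), these are determined by $\phi(\alpha)$ and the $\psi(q_k)$, together with
$\phi'(\alpha)=1/\psi'(p)$ in case some $q_k$ equals $p$.

\medskip
In the last two cases let $n=2^J$ with $J\ge1$, and let $\mu$ be one of the measures of Lemma~\ref{lem:rep}. By
(\ref{eq:Hj}), $\sum_{j>2J}|H_j|\le Cn^{-2r}\le Cn^{-r-1}$. It therefore suffices to approximate
$\int H_j\,\dd\mu$ for $0\le j\le2J$. To block $j$ we allot $O(m_j)$ calls, where
\begin{equation}\label{eq:mj}
m_j:=\big\lceil n\,2^{-|j-J|/4}\big\rceil,\qquad\mbox{so that}\quad m_j\ge n^{3/4}\quad\mbox{and}\quad\sum_{j=0}^{2J}m_j\le Cn .
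\end{equation}

\step{Calls fixed in advance}
Let $S_n(z):=\sum_{j=0}^{2J}2^{-jr}B_{j,m_j}(2^jz)$. This is a linear combination of $O(n)$ functions
$e^{\ii\omega z}$, with frequencies $\omega=2^j(k^2/m_j^2-3)$. So $\int S_n\,\dd\mu$ is determined by $O(n)$ calls
that do not depend on the input.

We bound $H-S_n$ by Lemma~\ref{lem:chirp}. The terms $2^{-jr}m_j^{-4}$ add up to at most $Cn^{-3}$. The remaining
terms are
\[2^{-jr}\,(2^j|z|)^{1/2}\,m_j^{-1}\,1_{\{2^j|z|>m_j\}} .\]
For $j=J+l$ with $l\ge0$, this is at most $n^{-r-1/2}\,2^{-l(r-3/4)}|z|^{1/2}$, which is summable in $l$. For
$j=J-l$ with $l\ge1$, it is at most $n^{-r-1/2}\,2^{l(r-1/4)}|z|^{1/2}$, and it vanishes unless $2^{3l/4}<|z|$. These
terms add up to at most $Cn^{-r-1/2}|z|^{1/2+(4r-1)/3}$. Altogether,
\[|H(z)-S_n(z)|\le Cn^{-r-1/2}(1+|z|)^3,\qquad z\in\R .\]
Integrating against $\mu$ and using the moment bound of Lemma~\ref{lem:rep} gives the claim.

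\step{Arbitrary calls: first round}
Let $\mu^*(\dd z):=(1+z^6)\mu(\dd z)$, a positive measure of mass at most $C$. Its Fourier transform is
$\hat\mu-\hat\mu^{(6)}$. We find it at all integers $|k|<n$ by calling $\phi$ seven times at each point
$\alpha/2+\ii k$. With the Fej\'er kernel $F_n(y):=\sum_{|k|<n}(1-|k|/n)e^{\ii ky}$, these values determine the function
\[\Lambda(y):=\frac1{1+y^6}\int F_n(z-y)\,\mu^*(\dd z).\]
The kernel is non-negative, has integral $2\pi$ over each period, and is at least $cn$ on $[-1/n,1/n]$. Because $\mu$
is positive, it follows that
\begin{equation}\label{eq:env}
\mu\big([y-1/n,\,y+1/n]\big)\le\frac Cn\,\Lambda(y),\qquad\int_\R(1+|y|)^4\Lambda(y)\,\dd y\le C .
\end{equation}

\step{Arbitrary calls: second round}
If $r=1$, we replace $m_j$ by $\lceil n/J\rceil$ for $J<j\le2J$. Otherwise we keep (\ref{eq:mj}). In either case
$\sum_jm_j\le Cn$. Put $L_j:=m_j/2^j$ and $N_j:=\min\{2^j,n\}$. For $L\in[L_j,2L_j]$, Poisson summation gives
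\begin{equation}\label{eq:trap}
\frac{2\pi}L\sum_{k\in\mathbb{Z}}w_j\Big(\frac{2\pi k}L\Big)\,\hat\mu\Big(\frac{2\pi k}L\Big)
=\int H_j\,\dd\mu+\sum_{l\ne0}\int H_j(z+lL)\,\mu(\dd z),
\end{equation}
and the left-hand side has at most $2m_j+1$ non-zero terms.

By (\ref{eq:Hj}), $|H_j(z+lL)|\le C2^{-jr}(1+N_j|y+lL|)^{-6}$ whenever $|z-y|\le1/n$. We average this over
$y\in[z-1/n,z+1/n]$, integrate against $\mu(\dd z)$ and use (\ref{eq:env}). This bounds the last sum in
(\ref{eq:trap}) by $C2^{-jr}E_j(L)$, where
\[E_j(L):=\int_\R\Lambda(y)\sum_{l\ne0}\big(1+N_j|y+lL|\big)^{-6}\,\dd y .\]
The function $E_j$ is continuous, and it is known after the first round. The algorithm takes its smallest minimizer
$L$ on $[L_j,2L_j]$, and uses the left-hand side of (\ref{eq:trap}) as its estimate of $\int H_j\,\dd\mu$.

We bound the minimum by the average over $L$. For $|\sigma|\ge L_j$, the sum of $1/l$ over the integers $l\ge1$
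with $lL_j\le|\sigma|\le2lL_j$ is at most $2$. Substituting $\sigma=lL$, we therefore find
\[\frac1{L_j}\int_{L_j}^{2L_j}\sum_{l\ne0}\big(1+N_j|y+lL|\big)^{-6}\,\dd L
\le\frac2{L_j}\int_{|\sigma|\ge L_j}\big(1+N_j|y+\sigma|\big)^{-6}\,\dd\sigma
\le\frac{4\,(1+|y|)^4}{N_jL_j\max\{1,L_j\}^4}.\]
The last step uses $\max\{1,L_j\}\le(1+|y|)(1+N_j|y+\sigma|)$ for $|\sigma|\ge L_j$. By (\ref{eq:env}), the error in
block $j$ is thus at most
\[\frac{C\,2^{-jr}}{N_jL_j\max\{1,L_j\}^4}.\]
For $j=J-l$ with $l\ge0$, we have $N_j=2^j$ and $L_j\ge2^{3l/4}$. The error is then at most
$Cn^{-r-1}2^{l(r+1-15/4)}$, and these terms add up to at most $Cn^{-r-1}$. For $j=J+l$ with $1\le l\le J$, the error is
at most $C2^{-j(r-1)}/(nm_j)$. If $r=2$, this is at most $Cn^{-3}2^{-3l/4}$, with sum at most $Cn^{-3}$. If $r=1$, it
is at most $CJn^{-2}$, with sum at most $CJ^2n^{-2}$.

Carrying out both rounds for $\mu_1$ and $\mu_2$ in parallel, and applying Lemma~\ref{lem:rep}, completes the proof.
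\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

For stable queues with spectrally positive input in $\mathscr{X}_K$, $K\ge K_0$, we have determined how far the
approximation of a deterministic time by $n$ exponential epochs can be improved with the same kind of
information. For an initially empty queue, the worst-case error $n^{-1}$ can be lowered to exactly the order
$n^{-3}$. For a positive initial workload, $n^{-1/2}$ can be lowered to $n^{-2}\log^2n$, but not below the order
$n^{-2}$. We do not know whether the logarithmic factor is needed; this is the only entry of Table~\ref{tab} that is
not sharp. In both cases, adaptive algorithms beat all non-adaptive ones by a power of $n$.

The results have three limitations. First, they concern the worst case. The hard inputs depend on $n$ and on
the method, and a particular smooth input, such as Brownian motion, may allow much faster convergence. Second, we
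count exact evaluations only. Rounding errors and the cost of minimizing $E_j$ are ignored, and the constants have
not been optimized. Third, we do not cover randomized algorithms, or methods such as Talbot's that continue
$\psi$ beyond the right half-plane.

Finally, \cite{SBM} also treats spectrally negative input. For $x>0$ the formulas then involve scale functions,
which are themselves defined through a Laplace transform. It would be interesting to know the optimal orders in
that case, and for input with jumps in both directions.

\begin{thebibliography}{99}

\bibitem{AW} J. Abate and W. Whitt (2006). A unified framework for numerically inverting Laplace transforms.
{\it INFORMS J. Comput.} {\bf 18}, 408--421.

\bibitem{AS} D. Aldous and L. Shepp (1987). The least variable phase type distribution is Erlang.
{\it Stochastic Models} {\bf 3}, 467--473.

\bibitem{AAU} S. Asmussen, F. Avram, and M. Usabel (2002). Erlangian approximations for finite-horizon ruin
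probabilities. {\it ASTIN Bull.} {\bf 32}, 267--281.

\bibitem{BP1} M.L. Battagliola and O. Peralta (2026). Least variable matrix-exponential distributions with real
spectrum. arXiv:2608.29143.

\bibitem{BP2} M.L. Battagliola and O. Peralta (2026). Least-variable harmonic matrix-exponential distributions.
arXiv:2609.14612.

\bibitem{Ber} J. Bertoin (1996). {\it L\'evy Processes}. Cambridge University Press.

\bibitem{BI} M. Bladt and J. Ivanovs (2021). Fluctuation theory for one-sided L\'evy processes with a
matrix-exponential time horizon. arXiv:2101.08076.

\bibitem{Dau} I. Daubechies (1988). Orthonormal bases of compactly supported wavelets.
{\it Comm. Pure Appl. Math.} {\bf 41}, 909--996.

\bibitem{DP} N. Deniskin and F. Poloni (2025). Error analysis of Abate--Whitt methods for inverse Laplace
transforms and a new algorithm for queuing theory applications. arXiv:2510.14799.

\bibitem{DT} R.A. DeVore and V.N. Temlyakov (1995). Nonlinear approximation by trigonometric sums.
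{\it J. Fourier Anal. Appl.} {\bf 2}, 29--48.

\bibitem{Erd} T. Erd\'elyi (2017). Inequalities for exponential sums. {\it Sb. Math.} {\bf 208}, 433--464.

\bibitem{GK} S.W. Graham and G. Kolesnik (1991). {\it Van der Corput's Method of Exponential Sums}.
Cambridge University Press.

\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, and E. Price (2012). Simple and practical algorithm for sparse
Fourier transform. {\it Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 1183--1194.

\bibitem{HHAT} G. Horv\'ath, I. Horv\'ath, S.A.-D. Almousa, and M. Telek (2020). Numerical inverse Laplace
transformation using concentrated matrix exponential distributions. {\it Performance Evaluation} {\bf 137}, 102067.

\bibitem{KM} A. Kuznetsov and J. Miles (2020). On the rate of convergence of the Gaver--Stehfest algorithm.
arXiv:2005.05813.

\bibitem{Mai} V.E. Maiorov (1986). Trigonometric diameters of the Sobolev classes $W^r_p$ in the space $L_q$.
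{\it Math. Notes} {\bf 40}, 590--597.

\bibitem{Nov} E. Novak (1996). On the power of adaption. {\it J. Complexity} {\bf 12}, 199--237.

\bibitem{SBM} N. Starreveld, R. Bekker, and M. Mandjes (2015). Transient analysis of one-sided L\'evy-driven
queues. arXiv:1503.04984.

\bibitem{Tak} L. Tak\'acs (1967). {\it Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\bibitem{TWW} J.F. Traub, G.W. Wasilkowski, and H. Wo\'zniakowski (1988). {\it Information-Based Complexity}.
Academic Press.

\end{thebibliography}

\end{document}
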